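\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\is{\textsc{max independent set}}
\def\bb{branch-and-bound}
\def\TT{\mathbb{T}}
\def\EE{\mathbb{E}}
\def\eps{\varepsilon}
\let\le\leqslant
\let\ge\geqslant

\title{\textbf{The exact average-case exponent of a branch-and-bound algorithm for \is{} at the hardest density of $\mathcal{G}(n,p)$}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider best-first \bb{} for \is{}, where a partial solution is evaluated by its size plus the number of undecided vertices. Bourgeois, Catellier, Denat and Paschos bounded its average complexity in $\mathcal{G}(n,k/n)$ by $O(1.867^n)$. We determine the optimal base: the maximum over~$p$ of the average complexity in $\mathcal{G}(n,p)$ is $(\gamma^*+o(1))^n$, where~$\gamma^*$ is given by an explicit variational formula and $1.469<\gamma^*<1.471$. We also find the exact base for $p=k/n$, for every fixed $0<k\le2$.
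\end{abstract}

\section{Introduction}

In the \is{} problem one looks for a largest set of pairwise non-adjacent vertices in a graph of order~$n$. Carefully designed branching rules solve it in time $1.1996^nn^{O(1)}$~\cite{xn}. The textbook \bb{} method is much simpler, but its average behaviour is hard to determine. The pruning of a node depends on the optimum of the whole instance, and the expected running time can be dominated by exponentially rare instances.

The average complexity of this method in the binomial random graph $\mathcal{G}(n,p)$ was studied by Bourgeois, Catellier, Denat and Paschos~\cite{bcdp}. They showed that it is subexponential when $np\to0$ or $np\to\infty$, and gave the bound $O(1.867^n)$ when~$np$ is constant. We know of no later improvement.

\medskip\noindent
\textbf{Our contribution.} We replace $1.867$ by the best possible constant~$\gamma^*$, which lies between $1.469$ and $1.471$. To do so, we compute the exact exponential growth rate for each average degree $0<k\le2$, and we prove that no other edge probability gives a larger rate than the worst of these.

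\section{Preliminaries}

The vertices are handled in a fixed order $v_1,\dots,v_n$. A node of the search-tree is a pair $(i,S)$, where $S\subseteq\{v_1,\dots,v_i\}$ is independent. Its \emph{potential} is $|S|+n-i$. Its children are $(i+1,S)$ and, if feasible, $(i+1,S\cup\{v_{i+1}\})$. Starting from $(0,\emptyset)$, the algorithm repeatedly selects a waiting node of largest potential and replaces it by its children. It stops when it selects a node with $i=n$. Ties are broken arbitrarily. We write $\TT(n,p)$ for the expected number of selected nodes in $\mathcal{G}(n,p)$.

The closest earlier work is~\cite{bcdp}, where the optimum is estimated by Tur\'an's theorem. A similar study for dominating sets appears in~\cite{dhp}, and exhaustive search is analysed in~\cite{bhrz}. Weigt and Hartmann~\cite{wh} used methods of statistical physics to estimate the \emph{typical} time of a related backtracking algorithm for vertex cover.

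Our proof needs exponential moments of the vertex cover number in a random graph with a planted independent set. Without planting, such moments were predicted by non-rigorous replica and cavity computations~\cite{mz,riv}, and equation~\eqref{fix} below is a two-type analogue of Rivoire's cavity equation. The local recursion that we use goes back to Karp and Sipser~\cite{ks}; see~\cite{bcss} for block models with independent edges. In our setting the edges are dependent. We obtain the cavity equations at points where a free energy is touched by a smooth function, a device borrowed from the Hamilton--Jacobi approach to disordered systems~\cite{dm}.

\medskip\noindent
\textbf{Our results.} Throughout the paper, $w>0$ and $y=1+w$. For $z\in[0,1]$ put
\[
g(z)=wz\ln z+(1+wz)\ln\frac{y}{1+wz}.
\]
For $0<k\le2$ define
\begin{align}
\Lambda_w(s,r)&=\min_{\sigma,\beta\in[0,1]}\Big\{s\,g(\sigma)+r\,g(\beta)+\frac{kw}{2}\big(r^2\beta^2+2rs\beta\sigma\big)\Big\},\label{Lambda}\\
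\ln\gamma(k)&=\max_{0\le s\le1}\ \inf_{0<w\le4/k-1}\Big\{s\ln\frac yw-\frac{ks^2}{2}+\Lambda_w(s,1-s)\Big\}.\label{gamma}
\end{align}
We prove the following.
\begin{itemize}
\item $\sup_{p\in[0,1]}\TT(n,p)=(\gamma^*+o(1))^n$, where $\gamma^*=\max_{0<k\le2}\gamma(k)\in(1.469,1.471)$ (Theorem~\ref{main}).
\item For each fixed $0<k\le2$, $\TT(n,k/n)=(\gamma(k)+o(1))^n$ (Theorem~\ref{exact}).
\item If $np\to0$, then $\ln\TT(n,p)=(2\cdot3^{-3/4}+o(1))\sqrt{n^3p}+O(\ln n)$ (Theorem~\ref{sparse}). The exponent obtained in~\cite{bcdp} for this case is of order $n\ln\ln\frac1{np}/\ln\frac1{np}$.
\end{itemize}
For an individual $k>2$ we obtain the upper bound $(\gamma^*+o(1))^n$, but not the exact base.

\medskip\noindent
\textbf{Notations.} We denote by $m$, $\alpha$ and $\tau=|V|-\alpha$ the number of edges, the independence number and the vertex cover number of a graph. We set
\[
H(s,t)=(s+t)\ln(s+t)-s\ln s-t\ln t=\inf_{w>0}\Big\{s\ln\frac yw+t\ln y\Big\}.
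\]
For $s,t>0$ the infimum is attained at $w=s/t$. Recall that $\binom{j+\tau}{j}\le e^{H(j,\tau)}\le(j+\tau+1)\binom{j+\tau}{j}$. Two-dimensional vectors are indexed by the \emph{types} $R$ and~$S$, and are compared coordinatewise. We put
\[
(Kb)_R=b_R+b_S,\qquad (Kb)_S=b_R,\qquad Q(b)=b_R^2+2b_Rb_S,\qquad \theta(z)=\frac1{ye^z-w}.
\]
We shall use Danskin's theorem: if $f(x,z)$ and $\nabla_xf$ are continuous, $z$ ranges over a compact set, and $f(x,\cdot)$ has a unique minimizer~$z_x$, then $\min_zf$ is differentiable at~$x$, with gradient $\nabla_xf(x,z_x)$.

\section{Counting the nodes of the search-tree}

Let $\mathcal I_j$ be the event that $\{v_1,\dots,v_j\}$ is independent, and set
\begin{equation}\label{M}
M(n,p)=\sum_{j=0}^n\EE\left[\mathbf 1_{\mathcal I_j}\binom{j+\tau}{j}\right].
\end{equation}

\begin{lemma}\label{count}
$M(n,p)/(2n+2)\le\TT(n,p)\le(n+1)M(n,p)$.
\end{lemma}
\begin{proof}
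Potentials do not increase along a branch. Hence every node of potential greater than~$\alpha$ is selected. No node of potential less than~$\alpha$ is selected, since some node on the path to an optimal leaf is always waiting.

The potential of $(i,S)$ is at least~$\alpha$ if and only if $i-|S|\le\tau$. On~$\mathcal I_j$ we have $j+\tau\le n$. So, by symmetry, the expected number of such nodes is
\[
\sum_j\EE\left[\mathbf 1_{\mathcal I_j}\sum_{i=j}^{j+\tau}\binom ij\right]=\sum_j\EE\left[\mathbf 1_{\mathcal I_j}\binom{j+\tau+1}{j+1}\right]\le(n+1)M.
\]
For the nodes of potential greater than~$\alpha$, the last binomial coefficient becomes $\binom{j+\tau}{j+1}=\frac{\tau}{j+1}\binom{j+\tau}{j}$. The event $\tau=0$ contributes at most $n+1$ to~$M$. Thus $M\le(n+1)(\TT+1)\le(2n+2)\TT$.
\end{proof}

\section{Analysis of the branch-and-bound algorithm}

\subsection{The basic theorem}

Let $B(G)$ be the set of vertices that belong to every maximum independent set of~$G$. The following two facts are immediate.
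\begin{itemize}
\item Adding an edge increases~$\tau$ by~$1$ if both endpoints are in $B(G)$, and by~$0$ otherwise.
\item $\tau(G)-\tau(G-v)$ equals~$0$ if $v\in B(G)$, and~$1$ otherwise. The first case occurs if and only if deleting the neighbours of~$v$ from $G-v$ does not decrease~$\alpha$.
\end{itemize}
We approximate~$B$ locally. Put $L^0(G)=\emptyset$, $U^0(G)=V(G)$ and
\begin{align*}
L^{h+1}(G)&=\{v: v\text{ has no neighbour in }U^h(G-v)\},\\
U^{h+1}(G)&=\{v: v\text{ has no neighbour in }L^h(G-v)\}.
\end{align*}
By induction, $L^h$ increases and $U^h$ decreases with~$h$. Membership of~$v$ in either set depends only on its \emph{$h$-ball}, the subgraph induced by the vertices within distance~$h$ of~$v$.

\begin{lemma}\label{local}
If the $h$-ball of~$v$ is a tree, then $v\in L^h(G)\Rightarrow v\in B(G)\Rightarrow v\in U^h(G)$. If its $(h+1)$-ball is a tree, $v$ has exactly one neighbour in $U^h(G-v)$, and this neighbour is not in $B(G-v)$, then $v\in B(G)$.
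\end{lemma}
\begin{proof}
The first assertion is trivial for $h=0$. Assume it for~$h$, and let the $(h+1)$-ball of~$v$ be a tree. In $G-v$, the $h$-ball of a neighbour of~$v$ is a tree containing no other neighbour of~$v$. Delete these neighbours one by one. By the induction hypothesis, a neighbour outside $U^h(G-v)$ is outside~$B$ at the time of its deletion, so that~$\alpha$ does not decrease. This shows that $v\in L^{h+1}(G)$ implies $v\in B(G)$. It also proves the second assertion, if the exceptional neighbour is deleted first. Finally, if $v\notin U^{h+1}(G)$, then~$v$ has a neighbour in $B(G-v)$, so $v\notin B(G)$.
\end{proof}

A \emph{two-type graph} has vertex set $S\cup R$ and no edge inside~$S$; the vertices of each type are numbered $1,2,\dots$ Given an integer~$N$, its \emph{profile} is $x(G)=(|S|,|R|,m,\tau)/N$. We write profiles as $(s,r,\rho,t)$ and set
\[
a_N(x)=\frac1N\ln\sum_{G:\,x(G)=x}N^{-m(G)}\qquad(\ln0=-\infty).
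\]
Let $x_0=(s,r,\rho,t)$ with $0<s,r\le1$, and let~$\Psi$ be a $C^1$ function near~$x_0$. We call~$x_0$ a \emph{peak} of~$\Psi$ if, along some sequence of integers $N\to\infty$, we have $a_N+\Psi\le o(1)$ uniformly in a neighbourhood of~$x_0$, and $(a_N+\Psi)(x_N)\to0$ for some $x_N\to x_0$. With derivatives taken at~$x_0$, put
\begin{gather*}
k=e^{\partial_\rho\Psi},\qquad y=1+w=e^{\partial_t\Psi},\qquad c_R=kr,\qquad c_S=ks,\\
\kappa_R=yc_R\,e^{\partial_r\Psi+k(r+s)},\qquad \kappa_S=yc_S\,e^{\partial_s\Psi+kr}.
\end{gather*}

\begin{theorem}\label{basic}
Let~$x_0$ be a peak of~$\Psi$ with $y>1$. There is a random vector $b\ge0$, with $b_S\le s$ and $b_R+b_S\le s+r-t$, such that, writing $\mu=k\,\EE b$,
\begin{equation}\label{balance}
\kappa=c+w\mu,\qquad 2\rho=k\big(r^2+2rs+w\,\EE Q(b)\big).
\end{equation}
Moreover, at least one of the following holds.
\begin{enumerate}
\item[\rm(A)] The vector~$b$ is deterministic, and
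\begin{equation}\label{fix}
\mu_i=c_i\,\theta\big((K\mu)_i\big)\qquad(i=R,S).
\end{equation}
\item[\rm(B)] There is a vector $0\le\nu\le\mu$ such that $\nu_i\le c_i\theta((K\nu)_i)$ for $i=R,S$, and
\[
(c_R+w\nu_R)(e+c_S+w\nu_S)\ge e^2.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: a random graph concentrated at the peak.}
Using a smooth cutoff, choose $\widetilde\Psi\in C^1(\mathbb R^4)$ that equals $\Psi-|x-x_0|^2$ near~$x_0$, is at most $\Psi-|x-x_0|^2$ on a small ball around~$x_0$, and is a constant at most~$-9$ outside this ball. Its gradient is bounded. Let~$G$ be a random two-type graph with $|S|,|R|\le2N$ and law
\[
\pi(G)\ \propto\ N^{-m(G)}e^{N\widetilde\Psi(x(G))}.
\]
The normalizing constant is at least $e^{-o(N)}$. There are polynomially many profiles, and the sum of $N^{-m}$ over all the graphs considered is at most $(2N+1)^2e^{8N}$. Therefore $x(G)\to x_0$ in probability.

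Given $|S|$, $|R|$ and all the other edges, an edge is present with probability at most $C/N$, for a constant~$C$. Hence, given $|S|$ and~$|R|$, the graph~$G$ is stochastically dominated by a binomial random graph with edge probability $C/N$. In particular $m/N$ is uniformly integrable. Also, for fixed~$h$, with probability $1-o(1)$ all but $o(N)$ of the $h$-balls are trees.

Let $b_i$, $\ell_i^h/k$ and $u_i^h/k$ be the numbers of vertices of type~$i$ in $B(G)$, $L^h(G)$ and $U^h(G)$, each divided by~$N$. Put $\xi=(\ell^h,u^h)_{h\ge0}$. Form~$G^+$ by adding a vertex~$v^+$ of type~$i$, joined to each permitted vertex independently with probability $k/(N+k)$. Let~$q_i$ be the probability, given~$G$, that $v^+\in B(G^+)$. All these variables are bounded. We pass to a subsequence along which $(\xi,b,q)$ converges in law, and use the same letters for the limit. The asserted bounds on~$b$ hold since $|B|\le\alpha$. By Lemma~\ref{local}, $\ell^h\le kb\le u^h$ in the limit.

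\medskip\noindent
\emph{Step 2: inserting an edge or a vertex.}
The probability that a permitted pair~$e'$ is an edge equals $\EE[\mathbf 1_{e'\notin G}\,\pi(G+e')/\pi(G)]$. The ratio is always $O(1/N)$. When $x(G)\to x_0$, it is $(ky+o(1))/N$ if both endpoints lie in $B(G)$, and $(k+o(1))/N$ otherwise. Summing over~$e'$ gives the second identity in~\eqref{balance}.

Next, let~$v$ be a uniform vertex of type~$i$, and let~$f$ be a bounded function of rooted graphs that is invariant under relabelling within types. We claim that
\begin{equation}\label{insert}
\EE f(G,v)=\frac{\kappa_i}{yc_i}\,\EE\Big[y^{\tau(G^+)-\tau(G)}f(G^+,v^+)\Big]+o(1).
\end{equation}
By symmetry, we may take for~$v$ the last vertex of its type, and sum over the graph without~$v$ and the neighbourhood~$A$ of~$v$. Inserting~$v$ multiplies~$\pi$ by at most $C(C/N)^{|A|}$. For bounded~$|A|$ and profiles tending to~$x_0$, it multiplies~$\pi$ by
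\[
(1+o(1))\,e^{\partial_i\Psi}(k/N)^{|A|}y^{\Delta\tau},
\]
where $\Delta\tau$ is the increase of~$\tau$, $\partial_R=\partial_r$ and $\partial_S=\partial_s$. The weights $(k/N)^{|A|}$ have sum $e^{(Kc)_i}+o(1)$, and normalizing them gives the law of the neighbourhood of~$v^+$. This proves~\eqref{insert}.

For fixed~$h$, with probability $1-o(1)$ the $h$-ball of~$v^+$ is a tree of size $o(N)$. Thus each coordinate of $\xi(G^+)-\xi(G)$ tends to~$0$ in probability. Take for~$f$ a continuous function of finitely many coordinates of~$\xi$, multiplied in turn by $1$, $\mathbf 1_{v\in B}$, $\mathbf 1_{v\in L^{h+1}}$ and $\mathbf 1_{v\notin U^{h+1}}$. By Lemma~\ref{local}, in the last two cases $\Delta\tau$ equals $0$ and~$1$ respectively, outside an event of probability $o(1)$. Writing $\bar q=\EE[q\mid\xi]$ and $\bar b=\EE[b\mid\xi]$ for the limit variables, we obtain almost surely
\begin{align*}
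yc_i&=\kappa_i(y-w\bar q_i),& yk\bar b_i&=\kappa_i\bar q_i,\\
y\ell_i^{h+1}&=\kappa_ie^{-(Ku^h)_i},& c_i-u_i^{h+1}&=\kappa_i\big(1-e^{-(K\ell^h)_i}\big).
\end{align*}
The first line shows that~$\bar q$ and~$\bar b$ are deterministic, that $y\mu_i=\kappa_i\bar q_i$, and that $\kappa=c+w\mu$. Let $\ell$ and~$u$ be the monotone limits of $\ell^h$ and~$u^h$, and put $P=u+w\mu$. Then $\ell\le kb\le u$, $\ell\le\mu\le u$, and
\begin{equation}\label{lu}
y\ell_i=\kappa_ie^{-(Ku)_i},\qquad P_i=\kappa_ie^{-(K\ell)_i}.
\end{equation}
Consider the events that~$v^+$ has no neighbour in $U^h(G)$, or exactly one, lying outside $B(G)$. By Lemma~\ref{local} they give $q_i\ge e^{-(Ku^h)_i}(1+(Ku^h)_i-k(Kb)_i)$. Conditioning on~$\xi$, letting $h\to\infty$ and using $1+z\le e^z$, we get
\begin{equation}\label{qhat}
\hat q_i:=e^{-(Ku)_i}\big(1+(Ku)_i-(K\mu)_i\big)\le\min\big\{\bar q_i,\ e^{-(K\mu)_i}\big\}.
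\end{equation}

\medskip\noindent
\emph{Step 3: the alternative.}
If $\ell=u$ almost surely, then $kb=\mu=\ell$, and~\eqref{lu} with $\kappa=c+w\mu$ gives~(A). Otherwise, fix an outcome satisfying the above relations for which $d=u-\ell\ne0$. Put $D=d_R+d_S>0$ and
\[
\nu_i=\frac{c_i\hat q_i}{y-w\hat q_i},\qquad
\eta_i=\mu_i-\ell_i\big(1+(Ku)_i-(K\mu)_i\big),\qquad
I_i=\int_{(K\ell)_i}^{(Ku)_i}ze^{-z}\,dz.
\]
We have
\[
y\eta_i=\kappa_i(\bar q_i-\hat q_i)=y\mu_i-(c_i+w\mu_i)\hat q_i=(\mu_i-\nu_i)(y-w\hat q_i).
\]
So~\eqref{qhat} gives $0\le\nu\le\mu$ and $\nu_i\le c_i\theta((K\mu)_i)\le c_i\theta((K\nu)_i)$. Moreover, $I_i\le1-(1+(Ku)_i)e^{-(Ku)_i}\le1-\hat q_i$, whence $\eta_i\ge(\mu_i-\nu_i)I_i$. Since $ze^{-z}\le1/e$, it follows that
\begin{equation}\label{contract}
\kappa_iI_i-w\eta_i\le(c_i+w\nu_i)I_i\le(c_i+w\nu_i)(Kd)_i/e.
\end{equation}
On the other hand, \eqref{lu} and the definition of~$\eta$ give
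\begin{align*}
\kappa_iI_i&=P_i-y\ell_i\big(1+(Ku)_i\big)+P_i(K\ell)_i,\\
d_i+w\eta_i&=P_i-y\ell_i\big(1+(Ku)_i\big)+\ell_i(KP)_i.
\end{align*}
Hence the left side of~\eqref{contract} equals $d_R+\Delta$ for $i=R$ and $d_S-\Delta$ for $i=S$, where
\[
\Delta=P_R\ell_S-\ell_RP_S=y\ell_R\ell_S\big(e^D-e^{d_R}\big)\ge0.
\]
Write $X=c_R+w\nu_R$ and $Y=c_S+w\nu_S$. Inequality~\eqref{contract} for $i=R$ gives $d_R\le XD/e$. The sum of the two inequalities gives $D\le(XD+Yd_R)/e$. Thus $1\le X/e+XY/e^2$, which is~(B).
\end{proof}

\subsection{Average complexity when $np\to0$}

This case only requires Lemma~\ref{count}.

\begin{theorem}\label{sparse}
Let $\lambda=3^{-3/4}\sqrt{n^3p}$. For all $n$ and~$p$, $\TT(n,p)\le(n+1)^2e^{2\lambda}$. If $np\to0$, then $\ln\TT(n,p)=(2+o(1))\lambda+O(\ln n)$.
\end{theorem}
\begin{proof}
Since $\tau\le m$, for every $w>0$ the $j$th term of~\eqref{M} is at most
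\[
(y/w)^j\,\EE[\mathbf 1_{\mathcal I_j}y^m]\le\exp\big(j/w+wp(n^2-j^2)/2\big).
\]
The infimum of the exponent is $\sqrt{2pj(n^2-j^2)}\le2\lambda$.

Now let $np\to0$, $j=\lfloor n/\sqrt3\rfloor$ and $l=\lfloor\lambda\rfloor=o(n)$. There are $((1+o(1))n^2/3)^l/l!$ matchings of~$l$ edges for which~$\mathcal I_j$ holds. The random graph equals any given one of them with probability $p^le^{-O(n^2p)}=p^le^{-o(\lambda)}$, and then $\binom{j+\tau}{j}\ge j^l/l!$. Hence $M\ge e^{-o(\lambda)}\lambda^{2l}/l!^2$. Stirling's formula completes the proof.
\end{proof}

\subsection{Average complexity when $np=k\le2$}

We first collect some properties of equation~\eqref{fix}.

\begin{lemma}\label{calc}
Let $0<k\le2$, $1<y\le4/k$, $s,r>0$, $s+r\le1$, $c_R=kr$ and $c_S=ks$.
\begin{enumerate}
\item[\rm(i)] If $0\le\nu_i\le c_i\theta((K\nu)_i)$ for $i=R,S$, then $(c_R+w\nu_R)(e+c_S+w\nu_S)<e^2$.
\item[\rm(ii)] Equation~\eqref{fix} has a unique nonnegative solution $\mu_R=kr\beta$, $\mu_S=ks\sigma$. It satisfies $\beta\le\sigma$ and gives the unique minimizer in~\eqref{Lambda}. Furthermore,
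\begin{gather*}
\partial_s\Lambda_w=\ln\frac y{1+w\sigma},\qquad \partial_r\Lambda_w=\ln\frac y{1+w\beta},\\
t:=y\,\partial_w\Lambda_w=s+r-\frac{\mu_R+\mu_S}{k}-\frac{yQ(\mu)}{2k}.
\end{gather*}
\item[\rm(iii)] If $y=4/k$, $s+r=1$ and $ks\le\ln(y/w)$, then $t>s/w$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Put $\eps=k/4\le\min\{1/y,1/2\}$, $a_1=y\nu_R$, $a_2=y\nu_S$ and $a=a_1+a_2$. For $z\ge0$ we have $1/\theta(z/y)\ge1+z+\eps z^2/2+\eps^2z^3/6$. The hypothesis for $i=S$, and the sum of the two hypotheses, therefore give
\begin{equation}\label{sub}
a_2(1+a_1)\le4s,\qquad a+a^2-a_2^2+\frac\eps2a_1a^2\Big(1+\frac{\eps a}3\Big)\le4.
\end{equation}
In particular $a_2\le a\le4$. Let $X=4\eps(1-s)+(1-\eps)a_1$ and $Y=4\eps s+(1-\eps)a_2\ge a_2$. If~(i) fails, then $X(e+Y)\ge e^2$, and so
\[
4\eps+(1-\eps)a=X+Y\ge e+\frac{Y^2}{e+Y}\ge e+\frac{a_2^2}{e+a_2}.
\]
The left side is nondecreasing in~$\eps$.

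If $\eps\le0.47$, we get $a\ge1.58+0.28a_2^2$. Then $a+a^2-a_2^2>4$, contradicting~\eqref{sub}. If $0.47<\eps\le0.5$, we get $a\ge1.436+2a_2^2/(e+a_2)$. Then $a+a^2-a_2^2>3.49$ and $a_1=a-a_2\ge1.436-(3-2\sqrt2)e>0.96$. The remaining term in~\eqref{sub} exceeds $0.56$, which is again a contradiction.

(ii) We have $g'(z)=w\ln\frac{yz}{1+wz}$, so $g'(0^+)=-\infty$ and $g'(1)=0$. Hence a minimizer in~\eqref{Lambda} lies in $(0,1)^2$, and its stationarity equations are exactly~\eqref{fix}. As~$\theta$ decreases, $\beta\le\sigma$.

For uniqueness, put $f(z)=c_S\theta(z)$. It suffices to show that $z/\theta(z+f(z))$ is strictly increasing for $z>0$. With $\chi(z)=-\theta'(z)/\theta(z)=1/(1-\frac wye^{-z})$, its derivative has the sign of
\[
1/\chi(z+f(z))+z-zf(z)\chi(z).
\]
The first term exceeds $1/y$. Also $f(z)\le\frac{4}{y(1+yz)}$ and $\chi(z)\le\frac{y(1+z)}{1+yz}$, so that
\[
zf(z)\chi(z)\le\frac{4z(1+z)}{(1+yz)^2}\le\frac{1+z}y.
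\]
The sign is therefore positive. The formulas for the derivatives follow from Danskin's theorem and the stationarity equations, using $g-zg'=\ln\frac y{1+wz}$ and $\partial_wg=zg'/w+(1-z)/y$. They are continuous in the parameters, as is the unique minimizer.

(iii) Use the notation of~(i) with $\nu=\mu$. Now $\eps=1/y$ and $t=1-a/4-(a^2-a_2^2)/8$. By hypothesis $s\le-\ln(1-\eps)/(4\eps)<0.347$, so $s/w<0.694\,\eps\le0.347$. If $a\le1.49$, then $t>0.349$ and we are done.

Otherwise, \eqref{sub} gives $a_2<1.39$ and $a_2(2.49-a_2)<1.39$, which forces $a_2<0.85$. By~\eqref{sub} again,
\[
t-0.694\,\eps\ge\frac12-\frac a8+\eps\Big(\frac{(a-0.85)a^2}{16}-0.694\Big).
\]
The right side is affine in~$\eps$ and nonnegative at $\eps=0$. At $\eps=1/2$ it equals $(a^3-0.85a^2-4a+4.896)/32$, which is increasing and positive for $a\ge1.49$.
\end{proof}

\begin{proposition}\label{mgf}
Fix $0<k\le2$ and $1<y\le4/k$. Consider the two-type graph with $|S|=\lfloor sN\rfloor$ and $|R|=\lfloor rN\rfloor$ in which the permitted edges appear independently with probability $k/N$. Then $\frac1N\ln\EE y^\tau\to\Lambda_w(s,r)$, uniformly for $s,r\ge0$ with $s+r\le1$.
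\end{proposition}
\begin{proof}
Adding a vertex changes~$\tau$ by at most~$1$. By the Arzel\`a--Ascoli theorem, it is enough to identify an arbitrary subsequential uniform limit~$F$. This function is Lipschitz, hence differentiable almost everywhere. At an interior point $(s,r)$ of differentiability, there is a $C^1$ function~$\varphi$ that equals~$F$ at this point and is at least~$F$ nearby~\cite[Section 10.1.2]{evans}. Their gradients agree at $(s,r)$. Set
\[
\Psi(s,r,\rho,t)=\rho\ln k-k(r^2/2+rs)+t\ln y-\varphi(s,r).
\]
For bounded~$\rho$, the graphs of profile~$x$ contribute $\exp(N(a_N+\Psi+\varphi)(x)+O(1))$ to $\EE y^\tau$. Hence $a_N+\Psi\le F-\varphi+o(1)$. At the chosen point $(s,r)$, take a pair $(m,\tau)$ of largest contribution. It has $m=O(N)$, by $1\le y^\tau\le y^N$ and Chernoff's bound. Along a further subsequence, the corresponding profiles converge to a peak of~$\Psi$.

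By Lemma~\ref{calc}(i), alternative~(A) of Theorem~\ref{basic} holds at this peak. Here $\kappa_i=yc_ie^{-\partial_i\varphi}$, so~\eqref{balance} and Lemma~\ref{calc}(ii) give $\nabla\varphi=\nabla\Lambda_w$ at $(s,r)$. The Lipschitz functions~$F$ and~$\Lambda_w$ thus have the same gradient almost everywhere. Both vanish at the origin, so they are equal.
\end{proof}

\begin{theorem}\label{exact}
For each fixed $0<k\le2$, $\TT(n,k/n)=(\gamma(k)+o(1))^n$.
\end{theorem}
\begin{proof}
Let $\Phi(s,w)$ be the expression in braces in~\eqref{gamma}. For $j=\lfloor sn\rfloor$, the event~$\mathcal I_j$ has probability $e^{-nks^2/2+O(1)}$. Conditioned on it, the graph is that of Proposition~\ref{mgf}, up to one vertex. Since $\binom{j+\tau}j\le(y/w)^jy^\tau$, the $j$th term of~\eqref{M} is at most $e^{n\Phi(s,w)+o(n)}$ for each fixed $w\le4/k-1$, uniformly in~$s$. The upper bound follows by compactness of $[0,1]$.

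For the lower bound, let $0<s<1$ and $0<w<4/k-1$, and put $t=y\,\partial_w\Lambda_w(s,1-s)$. Reweight the conditional law by~$y^\tau$. Proposition~\ref{mgf}, applied on both sides of~$y$, and Markov's inequality show that $\tau/n\to t$ in probability under the new law. Undoing the reweighting gives
\begin{equation}\label{lower}
\liminf_n\frac1n\ln\TT(n,k/n)\ge H(s,t)-\frac{ks^2}2+\Lambda_w(s,1-s)-t\ln y.
\end{equation}
The right side equals $\Phi(s,w)$ when $t=s/w$. It remains to show that~\eqref{gamma} is attained at such a pair $(s,w)$.

By Proposition~\ref{mgf}, $\Lambda_w$ is convex in $\ln y$, and $0\le\Lambda_w\le\ln y$. The function $\inf_w\Phi(s,w)$ is upper semicontinuous. It vanishes at $s=0$, is positive for small $s>0$, and equals $-\ln(1-k/4)-k/2<0$ at $s=1$. So it has a maximizer $s\in(0,1)$. The function $\Phi(s,\cdot)$ is strictly convex in $\ln y$ and tends to infinity as $w\to0$. It therefore has a unique minimizer $w\in(0,4/k-1]$. By Danskin's theorem and Lemma~\ref{calc}(ii),
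\[
0=\partial_s\Phi=\ln\frac yw-ks+\ln\frac{1+w\beta}{1+w\sigma}\le\ln\frac yw-ks.
\]
Also $y\,\partial_w\Phi=t-s/w$. If $w=4/k-1$, then $t\le s/w$, contrary to Lemma~\ref{calc}(iii). Hence $w<4/k-1$ and $t=s/w$.
\end{proof}

\begin{proposition}\label{num}
$0.385<\sup_{0<k\le2}\ln\gamma(k)\le0.3859$. In particular, $1.4696<\sup_{0<k\le2}\gamma(k)<1.471$.
\end{proposition}
\begin{proof}
Take $w=1$, $\mu_R=\ln1.45$ and $\mu_S=\ln2-\mu_R$. These solve~\eqref{fix} for $c_R=3\mu_R$ and $c_S=1.9\mu_S$. With $s+r=1$ we find, to five decimals,
\[
k=1.72570,\quad s=0.35406,\quad t=0.37985,\quad \Lambda_1(s,1-s)=0.24836,\quad H(s,t)=0.50826.
\]
Here $w<4/k-1$, and the right side of~\eqref{lower} exceeds $0.3851$.

For $k\le0.15$, Theorems~\ref{sparse} and~\ref{exact} give $\ln\gamma(k)\le0.878\sqrt k<0.35$. For larger~$k$, fix $(w,\sigma,\beta)$ with $w\le4/k-1$ in~\eqref{Lambda} and~\eqref{gamma}, and maximize the resulting quadratic over $s\in\mathbb R$. This gives
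\[
\ln\gamma(k)\le g(\beta)+\frac{kw\beta^2}2+\frac{\big(\ln\frac yw+g(\sigma)-g(\beta)+kw\beta(\sigma-\beta)\big)^2}{2k\,\big(1+w\beta(2\sigma-\beta)\big)}=:A_0+A_1k+\frac{A_2}k.
\]
The bound is convex in~$k$, so on an interval it need only be evaluated at the endpoints. Table~\ref{tab} does this for five intervals covering $[0.15,2]$.
\end{proof}

\begin{table}[ht]
\[
\begin{array}{c|ccc|ccc|c}
k&w&\sigma&\beta&A_0&A_1&A_2&\text{bound}\\ \hline
{[0.15,0.65]}&2&0.7&0.5&0.15188&0.26053&0.02761&0.3751\\
{[0.65,1.25]}&1.3&0.6&0.38&0.20232&0.09807&0.07586&0.3856\\
{[1.25,1.55]}&1.05&0.55&0.35&0.20064&0.06644&0.12703&0.3856\\
{[1.55,1.8]}&0.95&0.53&0.34&0.19593&0.05644&0.15880&0.3859\\
{[1.8,2]}&0.86&0.51&0.33&0.19057&0.04792&0.19581&0.3857
\end{array}
\]
\caption{Upper bounds for $\ln\gamma(k)$. The last four columns are rounded upwards.}\label{tab}
\end{table}

\subsection{Average complexity at the hardest edge probability}

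We now let~$p$ be arbitrary. Rather than computing the complexity for $k>2$, we apply Theorem~\ref{basic} to a profile that is worst over all~$p$, and show that its average degree is at most~$2$.

\begin{theorem}\label{main}
The maximum $\gamma^*=\max_{0<k\le2}\gamma(k)$ is attained, $1.469<\gamma^*<1.471$, and
\[
\sup_{p\in[0,1]}\TT(n,p)=(\gamma^*+o(1))^n.
\]
\end{theorem}
\begin{proof}
Let $\Gamma=\limsup_n\frac1n\ln\sup_p\TT(n,p)$. By Theorem~\ref{exact} and Proposition~\ref{num}, $\Gamma>0.385$, and it suffices to find $k\in(0,2]$ with $\Gamma\le\ln\gamma(k)$.

\medskip\noindent
\emph{The worst profile.} Split~\eqref{M} into polynomially many terms according to $(j,m,\tau)$. Each term is a number of two-type graphs multiplied by $p^m(1-p)^{\binom n2-m}\binom{j+\tau}j$. It is largest at $p=m/\binom n2$; call its value there~$J$. Conditioning on the number of edges shows that
\[
J\le\binom{j+\tau}j\Big(1-\frac{j(j-1)}{n(n-1)}\Big)^m.
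\]
By Lemma~\ref{count}, all these terms satisfy $J\le e^{\Gamma n+o(n)}$, and along a sequence $n=N\to\infty$ we can choose terms with $J=e^{\Gamma N+o(N)}$. For the chosen terms, the displayed bound shows that $j/N$ and $\tau/N$ stay away from~$0$ and that $m=O(N)$. Along a subsequence, their profiles converge to a point $(s,r,\rho,t)$ with $s+r=1$, $s,t>0$ and $r,\rho\ge t$. Writing $k=2\rho$, we have
\begin{equation}\label{ent}
\Gamma\le H(s,t)+\frac k2\ln(1-s^2).
\end{equation}
Replacing $p=m/\binom N2$ by $k/N$ changes the chosen terms by a factor $e^{o(N)}$. So, if $k\le2$, Theorem~\ref{exact} gives $\Gamma\le\ln\gamma(k)$. We assume that $k>2$ and derive a contradiction.

Define
\[
\Psi(s,r,\rho,t)=\rho\ln\frac{2\rho}{e(s+r)^2}+H(s,t)-\Gamma(s+r).
\]
For all nearby profiles at scale~$N$, with $n=(s+r)N$ vertices, $a_N+\Psi=(\ln J-\Gamma n)/N+o(1)$ uniformly. Our limit point is therefore a peak of~$\Psi$. Its parameters are $k=2\rho$, $w=s/t$ and
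\begin{equation}\label{kappas}
\kappa_R=kry\,e^{-\Gamma},\qquad \kappa_S=ks\,e^{-ks}\,\frac{y^2}{w}\,e^{-\Gamma}.
\end{equation}
Let~$b$ be given by Theorem~\ref{basic}. Put $\lambda=\EE b_R/s$, $\sigma=\EE b_S/s$ and $\delta=0.4696$, so that $e^\Gamma>1+\delta$. By~\eqref{balance} and~\eqref{kappas}, we have $w>\delta$ and
\begin{equation}\label{three}
\EE Q(b)=st,\qquad
\lambda\le\Big(\frac1{wt}-1\Big)\frac{1-\delta/w}{1+\delta},\qquad
1+w\sigma\le\frac{y^2e^{-ktw}}{(1+\delta)w}.
\end{equation}

\medskip\noindent
\emph{First estimates.} We have $H(s,t)\le-s\ln0.424-t\ln0.576\le0.8581s+0.5517t$. The tangent to the logarithm at~$0.9$ gives $\ln(1-s^2)\le0.00576-s^2/0.9$. In~\eqref{ent}, replace~$k$ by any $k_1\in(0,k]$, insert these bounds and maximize over~$s$. This yields
\begin{equation}\label{tb}
0.385<0.5517\,t+0.3314/k_1+0.00288\,k_1.
\end{equation}
Taking $k_1=2$ gives $t>0.387$, so $kt>0.774$. The function $y^2e^{-0.774w}/w$ is decreasing. Evaluating it at $5/3$ and at~$0.8$, we deduce from~\eqref{three} that
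\begin{equation}\label{wb}
w<5/3,\qquad\text{and}\qquad w\sigma<0.49\ \text{ if }w\ge0.8.
\end{equation}

\medskip\noindent
\emph{Alternative} (A) \emph{is impossible.} If~$b$ is deterministic, the first relation in~\eqref{three} reads
\begin{equation}\label{rigid}
w\lambda(\lambda+2\sigma)=1.
\end{equation}
In the second relation, replace~$t$ by $t_0=0.387$. Maximizing over~$w$ gives
\[
\lambda\le\frac{(1-\delta t_0)^2}{4\delta t_0(1+\delta)}<0.63,\qquad
w\lambda\le\frac{(t_0^{-1/2}-\delta^{1/2})^2}{1+\delta}<0.58.
\]
By~\eqref{fix} and~\eqref{rigid},
\[
\frac1\sigma\ge1+y\mu_R=1+\frac{ykt}{\lambda+2\sigma}>1+\frac{1.13}{0.63+2\sigma},
\]
which forces $\sigma<0.64$. If $w\le0.8$, the left side of~\eqref{rigid} is at most $0.8\cdot0.63\cdot1.91<1$. If $w\ge0.8$, by~\eqref{wb} it is at most $0.63\,(0.58+0.98)<1$. Both cases are contradictory.

\medskip\noindent
\emph{Alternative} (B) \emph{is impossible.} We first show that $w>0.6$. Suppose not, so that $s\le0.6t$. By~\eqref{ent}, $0.385<0.5517t+0.8581s-s^2$, which forces $t>0.41$. Then~\eqref{three} gives $\lambda<0.46$, because its bound on~$\lambda$, taken at $t=0.41$, is increasing in~$w$ for $w\le0.6$. Since $Q(b)\le b_R(1-t+s)$, the relation $\EE Q(b)=st$ implies
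\[
1\le\lambda\,(1/t-1+w)<0.46\cdot2.04<1,
\]
a contradiction.

Thus $0.6<w<5/3$. Hence $y^2/w\le64/15$, and~\eqref{kappas} gives $\kappa_S<1.07$. As $\nu\le\mu$, alternative~(B) implies $\kappa_R(e+\kappa_S)\ge e^2$. So $\kappa_R>1.95$ and $kry>2.865$. Since $ry=(1-s)(s+t)/t\le(1+t)^2/(4t)$, we may take
\[
k_1=k_1(t)=\frac{11.46\,t}{(1+t)^2}
\]
in~\eqref{tb}. The right side of~\eqref{tb} is then increasing for $t\in[0.387,0.437]$, and is less than $0.3848$ at $t=0.437$. Therefore $t>0.437$. As $k_1(t)$ increases on $(0,1]$, we also get $k>2.425$ and $kt>1.059$.

Finally,
\[
4Q(b)=(b_R+b_S)(5b_R+b_S)-(b_R-b_S)^2\le(1-t)(5b_R+b_S).
\]
Taking expectations and using~\eqref{three}, we obtain
\[
5\lambda+\sigma\ge\frac{4t}{1-t}>3.1.
\]
On the other hand, $y^2e^{-1.059w}/(1+\delta)$ is largest at $y=2/1.059$, where it is less than $0.948$. With $z=1/w$, the two inequalities in~\eqref{three} give
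\begin{align*}
5\lambda+\sigma&\le\frac5{1+\delta}\Big(\frac z{0.437}-1\Big)(1-\delta z)+0.948z^2-z\\
&\le-2.708z^2+8.384z-3.402<3.09.
\end{align*}
This contradiction excludes~(B). Hence $k\le2$, and the theorem follows.
\end{proof}

\end{document}
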